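# Understanding the Limits of Static Gaussian Initialization in Wide Post-LN Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2020) argue that gradient variance never shrinks on its way back through a Post-LN encoder sub-layer, that encoder-attention breaks this guarantee in decoders, and that a static initialization cannot undo the damping of softmax because source lengths vary. We determine how far the guarantee extends to decoders. Our setting is initialization at infinite width, at the first target position, with equicorrelated source tokens. Weights are independent Gaussians whose scales may differ across heads and layers but not across lengths.

The guarantee can be restored on a whole window of lengths, but the gradient must then grow at some length. For $H\ge2$ heads, residual dependency at least $\beta^2$ and lengths in $[L,L^\kappa]$, the least worst-case growth factor of one sub-layer tends to exactly
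$$1+\beta^2\sinh^2\frac{\log\kappa}{4(H-1)}\qquad(L\to\infty).$$
In the same limit, a decoder whose sub-layers all obey the guarantee can keep its total growth below 2 if and only if $H-1$ is at least of order $\sqrt A\log\kappa$. Here $A\ge1$ is the sum of the encoder-attention dependencies, of order $N$ for an $N$-layer Post-LN decoder and $\log N$ for Admin. Over all lengths from 2 to $L$, the optimum for one sub-layer is $\Theta((\log L)^{1/(2H-1)})$.

## 1 Introduction

Deep Transformers are sensitive to how they are initialized. A feedforward branch can be calibrated once, because its effect on the gradient does not depend on the sequence length. An attention branch is harder to calibrate, because the same weights feed a softmax whose dimension changes with every sentence. We ask: *how well can one initialization serve many source lengths?*

Our starting point is the gradient analysis of Liu et al. (2020). Under independence assumptions, their Theorem 1 gives
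$$\operatorname{Var}[\Delta x_{i-1}]\ge \operatorname{Var}[\Delta x_i] \tag{1}$$
for every Post-LN encoder sub-layer. Their Appendix A.3 finds that (1) fails for encoder-attention. Their Appendix A.4 argues informally that no static initialization can offset the damping of softmax. Later theory tunes the attention temperature to a given length (Giorlandino and Goldt, 2025; Chen et al., 2025), which leaves the static question open.

We answer it in the wide Gaussian model of Section 2. At a given residual dependency, one head can enforce (1) across a window only at the price of unbounded gradient growth as the lengths increase. Several heads at different temperatures do much better. For long sources, choosing them turns out to be the problem of approximating $1/v$ from above by a piecewise linear function, with one piece for each head but one. Solving this problem gives the exact optimum and an initialization that attains it in the limit (Theorem 1).

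Depth makes the remaining error matter. If every sub-layer obeys (1), the error accumulates even when each layer has its own temperatures (Theorem 2). It accumulates in proportion to the sum of residual dependencies, the quantity that Liu et al. introduce to measure their *amplification effect*. The number of heads needed grows as the square root of this sum.

Finally, for one sub-layer and all lengths up to $L$, we give non-asymptotic bounds that match up to constants (Theorem 3). They show that $\Theta(\log\log L)$ heads are necessary and sufficient for bounded growth.

## 2 Preliminaries

**Architecture and Notation.** Vectors are rows in $\mathbb R^D$. We write $|\cdot|$ for the Euclidean norm, $\langle x,y\rangle=x\cdot y/D$ and $\|x\|^2=\langle x,x\rangle$. Logarithms are natural, and $s_n=\sqrt{2\log n}$.

Layer norm is $x\mapsto x/\|x\|$, with centering omitted. A sub-layer normalizes $\omega x+f(x)$, where $\omega>0$ is a scalar. Post-LN has $\omega=1$, while Admin starts from a layer-dependent $\omega$. We absorb $\omega$ into $f$.

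Each of the $N$ decoder layers has a self-attention, an encoder-attention and a ReLU feedforward sub-layer. There are no biases, and hidden dimensions are proportional to $D$. We study the first target position, where causal self-attention is linear.

**Source Tokens.** The encoder outputs $y_1,\dots,y_n$ satisfy $\|y_t\|=1$ and $\langle y_t,y_{t'}\rangle=\rho$ for $t\ne t'$, with $\rho\in(0,1)$ fixed. This simplex geometry is also used by Giorlandino and Goldt (2025) and Chen et al. (2025).

**Static Initialization.** All weight matrices are independent, with i.i.d. centered Gaussian entries whose variance is a constant over the fan-in. With $D_H=D/H$, encoder-attention is
$$f(x)=\sum_{h=1}^H\sqrt{w_h}\sum_{t=1}^n p_{h,t}\,y_tW_h^{V}W_h^{O},\qquad p_h=\operatorname{softmax}\Big(\frac{\tau_h\,(xW_h^Q)\cdot(y_tW_h^K)}{\sqrt{(1-\rho)D_H}}\Big)_{t\le n}.$$
Here the matrices have variance exactly one over the fan-in. All freedom lies in the inverse temperatures $\tau_h\ge0$ and the output variances $w_h\ge0$. We put $w=\sum_hw_h$.

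An initialization is *static* if its scales do not depend on $n$. They may depend on everything else, including the window of lengths to be served.

**Gain and Dependency.** Feed an independent standard Gaussian gradient into the output of a block. The *gain* of the block is the limit, as $D\to\infty$, of $\mathbb E|\Delta x_{\rm in}|^2/\mathbb E|\Delta x_{\rm out}|^2$. The input gradient is taken tangent to the sphere $\|x\|=1$, since the preceding layer norm discards the radial part. Thus (1) says that the gain is at least 1. Following Liu et al., the *dependency* of a sub-layer is $\operatorname{Var}[f(x)]/\operatorname{Var}[x+f(x)]$, taken in the same limit.

Switching a branch off gives gain 1 trivially, so we prescribe a dependency. For $\beta\in(0,1)$, an encoder-attention sub-layer is **$\beta$-admissible** on a window if it is static and, at every length in the window, its gain is at least 1 and its dependency is at least $\beta^2$. We write $b=\beta^2/(1-\beta^2)$.

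## 3 Length-Dependent Gradients

We first express the gain through the softmax Jacobian, and then describe how this Jacobian changes with the length.

### 3.1 Gains at Initialization

From now on $p_h=\operatorname{softmax}(\tau_hg_h)$, with independent $g_h\sim\mathcal N(0,I_n)$. Let $S_h=\operatorname{diag}(p_h)-p_h^{\top}p_h$ be the softmax Jacobian. The forward and backward variances of the branch are
$$F=\sum_hw_h\big(\rho+(1-\rho)|p_h|^2\big),\qquad G=\sum_hG_h,\quad G_h=(1-\rho)w_h\tau_h^2\|S_h\|_F^2 .$$

**Proposition 1.** *Self-attention and feedforward sub-layers have gain 1. Encoder-attention has dependency $\mathbb EF/(1+\mathbb EF)$ and gain*
$$\gamma(n)=\mathbb E\,\frac{1+\sum_h(1-r_h)G_h}{1+F}, \tag{2}$$
*for random variables $0\le r_h\le\min\{1-\rho,\;w_h/(1+F)\}$. The gain of the decoder is $\Gamma(n)=\prod_{i=1}^N\gamma_i(n)$, where $\gamma_i$ is the encoder-attention gain in layer $i$.*

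The proof is in Appendix A. Since $\rho w\le F\le w$, we obtain
$$\frac{1+\rho\,\mathbb EG}{1+w}\le\gamma(n)\le\frac{1+\mathbb EG}{1+\rho w}. \tag{3}$$

### 3.2 Impact of the Source Length

Let $d(n,\tau)=\mathbb E\|S\|_F^2$ be the damping of one head.

**Lemma 1.** *Write $s=s_n$ and $m=s/\tau$.*

*(a) There is a sequence $\varepsilon_n\to0$ such that, for all $\tau>0$,*
$$\big|d(n,\tau)-\tfrac13m(1-m)_+\big|\le\varepsilon_nm .$$
*Moreover, $\mathbb E|p|^2\le\varepsilon_n$ for $0\le\tau\le s$.*

*(b) Fix $\delta\in(0,\frac12]$. As $n\to\infty$, $d(n',\tau)/d(n,\tau)\to0$ uniformly over $\tau\le(1-\delta)s$ and $n^{1+\delta}\le n'\le n^{1/\delta}$.*

*(c) For absolute constants $c,C>0$ and all $n\ge2$, we have $d\le s/\tau$ always, $d\ge cs/\tau$ if $\tau\ge2s$, and $d\le Cn^{-1/3}$ if $\tau\le s/2$. Also, $d(2,\tau)\ge c/(1+\tau)$.*

The proof is in Appendix B. For fixed $m$, the limit in (a) follows from the classical theory of the random energy model (Derrida, 1981; Ruelle, 1987). Our lower bounds need the relative estimates in (a) and (b), because an initialization may multiply a tiny damping by a huge weight.

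For fixed scales, the lemma gives $\gamma(n)\to1/(1+\rho w)$ as $n\to\infty$. This is the vanishing reported by Liu et al.

## 4 The Price of Non-Vanishing Gradients

We now impose (1) on a window and minimize the largest gain. In Sections 4.1–4.3, the window consists of the integers in $[L,L^\kappa]$ with $\kappa>1$. The integer $L$ tends to infinity while $\kappa,\rho,H,N$ and the prescribed dependencies stay fixed. For $H\ge2$, put
$$\theta=\frac{\log\kappa}{4(H-1)}.$$

### 4.1 One Sub-layer

**Theorem 1.** *For $H\ge2$, the infimum of $\max_n\gamma(n)$ over $\beta$-admissible sub-layers converges to $1+\beta^2\sinh^2\theta$. For $H=1$, it tends to infinity.*

The proof is in Appendix C. To see the mechanism, measure length by $v=s_n/s_L\in[1,\sqrt\kappa]$. By Lemma 1, a head with $\tau=\nu s_L$ adds a multiple of $v(\nu-v)_+$ to $\mathbb EG$. So $\mathbb EG/v$ is piecewise linear, whereas constant gain would make it proportional to $1/v$.

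A head that passes gradient must also have a vanishing share of the output variance, or the gain would diverge. One head is therefore spent on carrying the dependency, and $H-1$ linear pieces remain.

### 4.2 Accumulation across Layers

Prescribe $\beta_1,\dots,\beta_N\in(0,1)$ and let $A=\sum_i\beta_i^2$. This is the contribution of encoder-attention to the amplification factor in Theorem 2 of Liu et al. Let $\Gamma_L^*$ be the infimum of $\max_n\Gamma(n)$ over decoders whose $i$-th encoder-attention sub-layer is $\beta_i$-admissible for every $i$. Different layers may use unrelated scales.

**Theorem 2.** *For $H\ge2$,*
$$\big(\cosh\tfrac\theta2\big)^{A}\le\liminf_{L\to\infty}\Gamma_L^*\le\limsup_{L\to\infty}\Gamma_L^*\le\prod_{i=1}^N\big(1+\beta_i^2\sinh^2\theta\big).$$
*If all layers must use the same head scales and may differ only in $\omega$, the optimum converges to the product on the right.*

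**Corollary 1.** *Let $A\ge1$. If $H-1\ge\frac13\sqrt A\log\kappa$, then $\Gamma_L^*<2$ for all large $L$. If $H-1\le\frac1{12}\sqrt A\log\kappa$, then $\Gamma_L^*>2$ for all large $L$.*

For fixed $\kappa$, this gives the following head counts.

| Dependency profile | $A$ | Heads needed |
|---|---|---|
| Post-LN, $\beta_i^2\asymp1$ | $\Theta(N)$ | $\Theta(\sqrt N)$ |
| Admin, $\beta_i^2\asymp1/i$ | $\Theta(\log N)$ | $\Theta(\sqrt{\log N})$ |

With a fixed number of heads, the limiting worst-case growth is at least exponential in depth for Post-LN, and at least a positive power of the depth for Admin.

### 4.3 An Asymptotically Optimal Initialization

Let $k=H-1$ and $v_j=e^{2\theta j}$, so that $v_0=1$ and $v_k=\sqrt\kappa$. Fix a small $\epsilon>0$. The heads have two roles.

**Averaging.** One head has $\tau=0$ and output variance $b/\rho$. It supplies the dependency.

**Gradient Transport.** For $1\le j<k$, set
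$$\nu_j=v_j,\qquad c_j=\frac1{v_{j-1}v_j}-\frac1{v_jv_{j+1}}.$$
Set $\nu_k=v_{k-1}+v_k$ and $c_k=1/(v_{k-1}v_k)$. For $1\le j\le k$, head $j$ has
$$\tau_j=\nu_js_L,\qquad w_j=\frac{3(1+\epsilon)\,b\,c_j}{(1-\rho)s_L^2}.$$

Every output variance is proportional to $b$. A deep decoder can therefore use the scales for $b=1$ in all layers and set $\omega_i^2=(1-\beta_i^2)/\beta_i^2$.

### 4.4 Windows That Contain Short Sources

The next result needs no limit in $L$.

**Theorem 3.** *There are $c,C>0$, depending only on $\rho$ and $\beta$, such that for all $H\ge1$ and $L\ge2$,*
$$c(\log L)^{\frac1{2H-1}}\le\inf\max_{2\le n\le L}\gamma(n)\le C(\log L)^{\frac1{2H-1}}.$$
*The infimum is over sub-layers that are $\beta$-admissible on $\{2,\dots,L\}$.*

The proof is in Appendix D. The assertion of Liu et al. thus holds in this model for each fixed $H$ and unbounded lengths. However, for a sufficiently large fixed bound on the gain, the longest source that can be served is doubly exponential in $H$.

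## 5 Scope of the Results

**Small Output Variances.** Our transport heads have output variance of order $1/\log L$. Knowing the length would not allow a larger order of token-specific signal.

To see this, let $R=\mathbb E|p|^2$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}(\phi^2)\le2\mathbb E|\nabla\phi|^2$. For $\phi>0$, Jensen's inequality gives $\operatorname{Ent}(\phi^2)\ge\mathbb E\phi^2\log(\mathbb E\phi^2/(\mathbb E\phi)^2)$. Taking $\phi=p_t$ and summing over $t$ yields $R\log(nR)\le2\tau^2d$. Hence $R\le n^{-1/2}+4\tau^2d/\log n$, and by (3) any choice of scales satisfies
$$\frac{(1-\rho)\sum_hw_h\mathbb E|p_h|^2}{1+w}\le\frac1{\sqrt n}+\frac{4\gamma(n)}{\rho\log n}.$$

**Limitations.** Width tends to infinity before length does, and Theorems 1 and 2 come without a convergence rate. The lower bound in Theorem 2 uses (1) in each sub-layer, so it does not cover schemes in which shrinking layers offset growing ones. Correlated weight matrices, position-dependent scores and later target positions lie outside the model. Like (1), our results concern the mean squared gradient at initialization. We report no experiments and make no claim about trained performance.

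## 6 Related Work

**Gradients in Post-LN Transformers.** Zhang et al. (2019) and Liu et al. (2020) trace the vanishing gradients of decoders to encoder-attention. Kedia et al. (2024) show how a per-layer gain different from 1 compounds with depth. Depth-scaled initialization (Zhang et al., 2019), Admin and DeepNet (Wang et al., 2022) weaken the residual branch. We hold its dependency at a prescribed level and optimize the attention scales.

**Length and Temperature.** Veličković et al. (2024) prove that softmax with bounded scores disperses on long inputs. Existing remedies make the scores depend on the length (Chiang and Cholak, 2022) or on the position (Anson et al., 2025). Hayase and Karakida (2026) study a common rule behind the resulting critical scales.

The closest works are Giorlandino and Goldt (2025) and Chen et al. (2025). The former map attention at initialization to the random energy model, identify the scale $\sqrt{\log n}$, and express query gradients through moments of the attention weights. We adopt their viewpoint. The latter prove a phase transition for the Jacobian of self-attention with identity weights. Both tie one temperature to one length. To our knowledge, the optimization of a fixed set of heads over many lengths, and the lower bounds for it, are new. Geometric spacing across heads appears in ALiBi (Press et al., 2022), where it is applied to positional slopes.

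## 7 Conclusion

In the wide Gaussian model, a static initialization can extend the encoder guarantee of Liu et al. to decoders on any finite window of lengths $n\ge2$. The cost is gradient growth at some lengths. On windows $[L,L^\kappa]$ with $L\to\infty$, we found this cost exactly for one sub-layer, and showed that keeping it bounded across depth takes a number of heads proportional to the square root of the total dependency. Finite width and correlated query, key and value weights are natural next cases.

## References

- Anson, Wang and Aitchison (2025). Scale-invariant attention. arXiv:2505.17083.
- Chen, Lin, Polyanskiy and Rigollet (2025). Critical attention scaling in long-context transformers. arXiv:2510.05554.
- Chiang and Cholak (2022). Overcoming a theoretical limitation of self-attention. arXiv:2202.12172.
- Derrida (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
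- Giorlandino and Goldt (2025). Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.
- Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Hayase and Karakida (2026). A model-agnostic scaling rule behind the critical inverse temperature in softmax self-attention. arXiv:2605.12697.
- Kedia et al. (2024). Transformers get stable. arXiv:2403.09635.
- Liu, Liu, Gao, Chen and Han (2020). Understanding the difficulty of training Transformers. arXiv:2004.08249.
- Press, Smith and Lewis (2022). Train short, test long. *ICLR*.
- Ruelle (1987). A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.* 108.
- Veličković, Perivolaropoulos, Barbero and Pascanu (2024). Softmax is not enough. arXiv:2410.01104.
- Wang et al. (2022). DeepNet: scaling Transformers to 1,000 layers. arXiv:2203.00555.
- Zhang, Titov and Sennrich (2019). Improving deep Transformer with depth-scaled initialization and merged attention. arXiv:1908.11365.

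# Appendices

## A Proof of Proposition 1

Take $\|x\|=\|u\|=1$ with $u\perp x$. Let $a=f(x)$, and let $a'$ be the derivative of $f$ at $x$ along $u$. The derivative of the sub-layer along $u$ has squared norm
$$\Xi=\frac{\|u+a'\|^2}{\|x+a\|^2}-\frac{\langle u+a',x+a\rangle^2}{\|x+a\|^4}.$$
The law of $\Xi$ does not depend on $(x,u)$, since a rotation can be absorbed into the matrices that read $x$ and the output matrices. Summing over a tangent basis shows that the gain is $\lim_D\mathbb E\Xi$. Sub-layers are independent, so conditioning on the earlier ones shows that these expectations multiply.

Condition on everything except the output matrices. The $D$ coordinate pairs of $(a,a')$ are then i.i.d. centered Gaussians. Suppose that their two variances and their covariance converge jointly in law to $(F,G',Q)$. The law of large numbers then gives
$$\Xi\ \Rightarrow\ \frac{1+G'}{1+F}-\frac{Q^2}{(1+F)^2}.$$
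Expectations converge as well. Indeed, all moments of $\|u+a'\|$ are bounded in $D$. Also $\mathbb E\|x+a\|^{-8}\le1$ for $D\ge10$, because $a$ is rotation invariant and $|\cdot|^{-8}$ is superharmonic. By Cauchy–Schwarz, $\Xi$ is bounded in $L^2$.

For linear and ReLU branches, the hidden pre-activations of $x$ and $u$ are independent Gaussians of equal variance. Hence $F=G'$ and $Q=0$, and the gain is 1.

For encoder-attention, the normalized Gram matrices of the keys and of the values converge to $(1-\rho)I+\rho\mathbf 1^\top\mathbf 1$. The vectors $xW_h^Q$ and $uW_h^Q$ are independent standard Gaussians. Up to multiples of $\mathbf 1$, which softmax ignores, the scores and their derivatives therefore converge to $\tau_hg_h$ and $\tau_hg_h'$, with $g'_h$ an independent copy of $g_h$. Since $\mathbf 1S_h=0$, we obtain the stated $F$ and
$$G'=(1-\rho)\sum_hw_h\tau_h^2|g_h'S_h|^2,\qquad Q=(1-\rho)\sum_hw_h\tau_h\,(g_h'S_h)\cdot p_h .$$
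Averaging over the $g'_h$ turns $G'$ into $G$. It turns $Q^2$ into $\sum_h(1-\rho)^2w_h^2\tau_h^2|p_hS_h|^2$, whose $h$-th term is at most $(1-\rho)w_h|p_h|^2G_h$. So (2) holds with
$$0\le r_h\le\frac{(1-\rho)w_h|p_h|^2}{1+F}.$$
Both bounds on $r_h$ follow, because $F\ge w_h|p_h|^2$ and $|p_h|\le1$. Finally, $\mathbb E\|x+a\|^2=1+\mathbb E\|a\|^2\to1+\mathbb EF$, which gives the dependency. ∎

## B Proof of Lemma 1

### B.1 An Exact Formula

Let $n\ge3$ and $\tau>0$. Put $Y_t=\tau g_t+\xi_t$, with independent standard Gumbel variables $\xi_t$. For $y\in\mathbb R$, let
$$X_t=e^{\tau g_t-y},\qquad\varphi_k(y)=\mathbb E\big[X_1^ke^{-X_1}\big].$$
Then $\varphi_0$ is the distribution function of $Y_1$, $\varphi_1$ is its density, and $\varphi_1'=\varphi_2-\varphi_1$. For integer exponents $k_t\ge0$ with sum $k\ge1$, the Gamma integral gives
$$\prod_tp_t^{k_t}=\frac1{(k-1)!}\int_{\mathbb R}\prod_tX_t^{k_t}e^{-X_t}\,dy.$$
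Expanding $(1-p_t)^2$ gives $\|S\|_F^2=2\sum p_t^2p_{t'}^2+\sum p_t^2p_{t'}p_{t''}$, with sums over ordered tuples of distinct indices. Therefore
$$d=\frac{n(n-1)}6\int\big[2\varphi_2^2\varphi_0^{n-2}+(n-2)\varphi_2\varphi_1^2\varphi_0^{n-3}\big]\,dy .$$
Set $\psi=\varphi_2/\varphi_1$ and $\eta=\varphi_1/(1-\varphi_0)$, and let $Y_{(k)}$ be the $k$-th largest of the $Y_t$. Comparing with the densities of order statistics, we get
$$d=\tfrac13\mathbb E\big[(\eta\psi^2)(Y_{(2)})\big]+\tfrac13\mathbb E\big[(\eta^2\psi)(Y_{(3)})\big],\qquad\mathbb E|p|^2=\mathbb E\psi(Y_{(1)}). \tag{4}$$

Gaussian integration by parts, applied to $\varphi_0'$ and $\varphi_1'$, gives
$$\tau\eta(y)=\mathbb E[g_1\mid Y_1>y],\qquad\tau(1-\psi(y))=\mathbb E[g_1\mid Y_1=y].$$
Let $g_{[k]}$ be the $g$-value of the token that attains $Y_{(k)}$. Given $Y_{(k)}=y$, the tokens above it, taken in random order, are independent samples conditioned on $Y_t>y$. Thus, with $k\ge2$ in the second identity,
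$$\tau(1-\psi(Y_{(k)}))=\mathbb E[g_{[k]}\mid Y_{(k)}],\qquad\tau\eta(Y_{(k)})=\mathbb E\Big[\tfrac1{k-1}\sum_{j<k}g_{[j]}\,\Big|\,Y_{(k)}\Big]. \tag{5}$$

### B.2 Part (a)

We claim that $g_{[k]}/s\to1$ in $L^3$ for $k\le3$, uniformly over $\tau\ge s$.

Fix $\delta\in(0,1)$ and put $\delta'=\delta^2/8$. With probability tending to 1, the three largest $g_t$ lie in $[(1-\delta')s,(1+\delta)s]$ and their Gumbel variables exceed $-\delta's^2$. Then $Y_{(3)}\ge y:=(1-2\delta')\tau s$.

Since $m\le1$, we have $\mathbb P(\xi\ge z)\le e^{-mz}$ for every real $z$. The expected number of tokens with $Y_t\ge y$ and $g_t\le(1-\delta)s$ is therefore at most
$$n\,\mathbb E\big[e^{sg_1-my};\,g_1\le(1-\delta)s\big]=e^{2\delta's^2}\,\mathbb P(g_1\le-\delta s)\le e^{-\delta^2s^2/4}.$$
This proves uniform convergence in probability. The claim follows because $\max_t|g_t|/s$ is bounded in $L^4$.

By (5), each occurrence of $\eta$ or $1-\psi$ in (4) equals $m(1+o(1))$ in $L^3$. Hölder's inequality gives, uniformly over $\tau\ge s$,
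$$d=\tfrac m3\big[(1-m)^2+m(1-m)+o(1)\big]=\tfrac m3\big[1-m+o(1)\big],\qquad\mathbb E|p|^2=1-m+o(1).$$

For $\tau<s$, note that
$$\|S\|_F^2=|p|^2-2\sum_tp_t^3+|p|^4\le|p|^2,$$
because $|p|^4\le\sum_tp_t^3$. Moreover, $\log|p|^2=\Phi(2\tau)-2\Phi(\tau)$ for the convex function $\Phi(\tau)=\log\sum_te^{\tau g_t}$. So $|p|^2$ is nondecreasing in $\tau$. Comparison with $\tau=s$ gives $d\le\mathbb E|p|^2=o(1)$ uniformly over $\tau\le s$. This proves (a).

### B.3 Part (b)

Let $\tau\le(1-\delta)s$, and define
$$\ell=\frac{s^2-\tau^2}2\ge\delta\log n,\qquad I=\max_{0\le\lambda\le1}\Big(\lambda\ell-\frac{\lambda^2\tau^2}2\Big)\le\log n.$$
The maximizer is $\lambda=\min\{1,\ell/\tau^2\}\ge\delta/2$. We show that, for $n\ge n_0(\delta)$,
$$cs^{-5}e^{-I}\le d\le Cs^2e^{-I}. \tag{6}$$

Put $Z=\sum_{t\ge2}e^{\tau g_t}$ and $\mu=ne^{\tau^2/2}$. By Markov's inequality, $Z\le2\mu$ with probability at least $1/2$. The number of $t\ge2$ with $g_t>\tau$ is binomial with mean at least $ce^\ell/s$. By the Chernoff bound, it is at least half its mean outside an event of probability $n^{-2}$. Off that event, $Z\ge c\mu/s$. Both events are independent of $g_1$.

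Let $U=\tau g_1-\log\mu$. Since $n\mathbb E[p_1^2(1-p_1)^2]\le d\le n\mathbb Ep_1^2$, we obtain
$$cs^{-4}\,n\mathbb E[e^{2U};U\le0]\le d\le Cs^2\,n\mathbb E\min\{1,e^{2U}\}+1/n.$$
The variable $ne^U$ is a probability density, under which $U$ has the law of $\tilde U\sim\mathcal N(-\ell,\tau^2)$. For the upper bound,
$$n\mathbb E\min\{1,e^{2U}\}=\mathbb Ee^{-|\tilde U|}\le\mathbb Ee^{\lambda\tilde U}=e^{-I}.$$
For the lower bound, a second change of measure gives
$$n\mathbb E[e^{2U};U\le0]=e^{-I}\,\mathbb E\big[e^{(1-\lambda)\hat U};\hat U\le0\big],\qquad\hat U\sim\mathcal N(\lambda\tau^2-\ell,\tau^2).$$
If $\lambda=1$, the last expectation is at least $1/2$. Otherwise $\hat U$ is centered, and the interval $[-1,0]$ contributes at least $c/s$. This proves (6).

Replacing $n$ by $n'$ raises $\ell$ by $\log(n'/n)\ge\delta\log n$, so it raises $I$ by at least $\frac12\delta^2\log n$. The prefactors in (6) are polylogarithmic in $n$, and (b) follows.

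### B.4 Part (c)

The eigenvalues of $S$ lie in $[0,1]$. Integration by parts gives
$$\tau d\le\tau\,\mathbb E\operatorname{tr}S=\mathbb E\sum_tg_tp_t\le\mathbb E\max_tg_t\le s.$$

If $\tau\le s/2$, then $I\ge\frac12\log n$, and (6) gives $d\le Cn^{-1/3}$. Small $n$ are covered by $d\le1$.

For fixed $n$, consider the event that $g_1,g_2\in[0,1]$, $|g_1-g_2|\le1/(1+\tau)$, and all other $g_t$ are negative. It has probability at least $c_n/(1+\tau)$ and forces $p_1,p_2\ge1/(en)$. Hence $d\ge c_n'/(1+\tau)$. This gives the bound on $d(2,\tau)$. It also gives $d\ge cs/\tau$ for $\tau\ge2s$ and bounded $n$, while part (a) gives the same for large $n$. ∎

## C Proofs of Theorems 1 and 2

### C.1 Upper Bounds

With the notation of Section 4.3, let $\chi(v)=\sum_{j=1}^kc_j(\nu_j-v)_+$. Its slope on $[v_{j-1},v_j]$ is $-1/(v_{j-1}v_j)$, and $\chi(v_k)=1/v_k$. So it is the linear interpolant of $1/v$ at $v_0,\dots,v_k$.

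On any interval $[v_-,v_+]$, the chord of $1/v$ satisfies
$$v\cdot\frac{v_-+v_+-v}{v_-v_+}-1=\Big(\frac v{v_-}-1\Big)\Big(1-\frac v{v_+}\Big). \tag{7}$$
The right side is nonnegative, and its maximum is $\sinh^2(\frac12\log(v_+/v_-))$, attained at the midpoint. Hence $1\le v\chi(v)\le1+\sinh^2\theta$ on $[1,\sqrt\kappa]$.

For this initialization, $b\le F\le b+o(1)$ deterministically, and $r_j\le w_j\to0$ for the transport heads. With $v=s_n/s_L$, Lemma 1(a) gives $\mathbb EG=(1+\epsilon)b\,v\chi(v)+o(1)$ uniformly on the window. By (2),
$$\gamma(n)=1-\beta^2+(1+\epsilon)\beta^2v\chi(v)+o(1).$$
The sub-layer is therefore admissible for large $L$. Letting $L\to\infty$ and then $\epsilon\to0$ proves the upper bounds in both theorems. The layers differ only in $\omega$.

### C.2 Structure of Every Admissible Sequence

Consider any sequence $L\to\infty$ of $\beta$-admissible sub-layers with $\max_n\gamma(n)\le K<\infty$. Put $\bar w_h=w_h/(1+w)$. By (3),
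$$(1-\rho)\sum_h\bar w_h\tau_h^2\,d(n,\tau_h)\le K/\rho\quad\text{throughout the window.} \tag{8}$$
Pass to a subsequence along which $\tau_h/s_L\to\nu_h\in[0,\infty]$ and $w/(1+w)\to\bar w$. Since $w\ge\mathbb EF\ge b$, we have $\bar w\ge\beta^2$. Call a head *cold* if $\nu_h>1$ and *hot* otherwise. For $v\in(1,\sqrt\kappa]$, put $n(v)=\lfloor L^{v^2}\rfloor$.

**Cold heads.** By Lemma 1(a), $d(L,\tau_h)$ is eventually at least a positive constant times $s_L/\tau_h$. So (8) bounds $(1-\rho)\bar w_h\tau_hs_L$, and along a further subsequence this quantity converges to some $3\alpha_h\ge0$. In particular, $\bar w_h\to0$. At length $n(v)$, Lemma 1(a) gives
$$\frac{\mathbb EG_h}{1+w}\to\alpha_hv\,(1-v/\nu_h)_+.$$

**Hot heads.** At least one head is hot, because $\bar w>0$. Choose $v'\in(1,v)$. Applying (8) at $n(v')$ and then Lemma 1(b) shows that $\mathbb EG_h/(1+w)\to0$ at length $n(v)$. Also $\mathbb E|p_h|^2\to0$ there, by Lemma 1(a).

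**The limiting gain.** It follows that $F/(1+w)\to\rho\bar w$ in probability and in mean. The dependency thus converges to
$$B=\frac{\rho\bar w}{1-\bar w+\rho\bar w}\ge\beta^2.$$
We can pass to the limit in (2). The ratio $(1+F)/(1+w)$ is at least $\rho$, so the terms $G_h$ of hot heads contribute nothing in the limit. Up to a deterministic error $o(1)$, this ratio depends only on the hot heads, which are independent of the cold $G_h$. Finally, $r_h\le\bar w_h/\rho\to0$ for cold heads. Therefore
$$\gamma(n(v))\to1+B\big(v\chi(v)-1\big),\qquad\chi(v)=\frac1{\rho\bar w}\sum_{h\text{ cold}}\alpha_h(1-v/\nu_h)_+. \tag{9}$$

Admissibility and continuity give $\chi(v)\ge1/v$ on $[1,\sqrt\kappa]$. In particular, some cold head has $\nu_h>\sqrt\kappa$. There is also a hot head, so $H\ge2$, and $\chi$ has at most $H-2$ breakpoints in $(1,\sqrt\kappa)$.

Thus $\chi$ has at most $H-1$ affine pieces. On each piece $[v_-,v_+]$ it lies above the chord of $1/v$, so $v\chi(v)-1$ is at least the right side of (7).

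### C.3 Lower Bounds

If the lower limit of the optimum is finite, take nearly optimal initializations along a sequence that attains it.

**Theorem 1.** Section C.2 rules out $H=1$. For $H\ge2$, the logarithmic lengths of the pieces sum to $\frac12\log\kappa=2\theta(H-1)$. Some piece therefore has $\log(v_+/v_-)\ge2\theta$. At its midpoint, the limit in (9) is at least $1+\beta^2\sinh^2\theta$. ∎

**Theorem 2.** Every $\gamma_i$ is at least 1, so a bound on $\Gamma$ bounds each of them. Apply Section C.2 to all layers along one subsequence, obtaining $\chi_1,\dots,\chi_N$.

Draw $\log v$ uniformly from $(0,2\theta(H-1))$. Let $R_i$ be the logarithmic distance from $v$ to the nearest endpoint of a piece of $\chi_i$. There are two outer endpoints and at most $H-2$ inner ones. Hence $\mathbb P(R_i\le r)\le r/\theta$, and $\mathbb ER_i\ge\theta/2$. By (7),
$$v\chi_i(v)-1\ge(e^{R_i}-1)(1-e^{-R_i})\ge\cosh R_i-1.$$
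The limiting gain of layer $i$ is thus at least $1+\beta_i^2(\cosh R_i-1)\ge(\cosh R_i)^{\beta_i^2}$. Since $\log\cosh$ is convex and increasing on $[0,\infty)$,
$$\mathbb E_v\log\lim_L\Gamma(n(v))\ge A\log\cosh(\theta/2).$$
Some $v$ attains at least this average, which proves the general lower bound.

Now suppose that the layers differ only in $\omega$. The function $v\chi_i(v)=\lim\mathbb EG/(\rho w)$ is unchanged when all output variances are rescaled together, so it is the same in every layer. The midpoint used for Theorem 1 then works for all layers at once and gives the product. ∎

**Corollary 1.** The first condition gives $\theta\le3/(4\sqrt A)$. Since $\sinh z/z$ is increasing, $A\sinh^2\theta\le\sinh^2(3/4)<\log2$. For $H\ge2$, the second condition gives $\theta\ge3/\sqrt A$. Since $z^{-2}\log\cosh z$ is decreasing, $A\log\cosh(\theta/2)\ge\log\cosh(3/2)>\log2$. The case $H=1$ follows from Theorem 1. ∎

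## D Proof of Theorem 3

Constants here depend only on $\rho$ and $\beta$. We use Lemma 1(c) throughout, along with $1\le s_n$ and $s_{n+1}\le2s_n$ for $n\ge2$.

### D.1 Upper Bound

Let $r=\max\{2,s_L^{1/(2H-1)}\}$. For a constant $T\ge2$, set
$$\tau_h=Tr^{2h-1},\qquad w_h=(b/\rho)\,r^{4-4h},\qquad h=1,\dots,H.$$
Then $F\ge b$, $w\le2b/\rho$, and
$$\mathbb EG=(1-\rho)(b/\rho)T^2r^2\sum_hd(n,\tau_h).$$

Fix $2\le n\le L$. Since $\tau_H\ge2s_L$, there is a first head with $\tau_h\ge2s_n$, and it satisfies $\tau_h\le Tr^2s_n$. The sum is therefore at least $c/(Tr^2)$. For a large enough constant $T$, we get $\rho\,\mathbb EG\ge w$, so $\gamma(n)\ge1$ by (3).

Heads with $\tau_h>s_n/2$ contribute at most $\sum s_n/\tau_h\le8/3$ to the sum. There are at most $s_n$ other heads, and each contributes at most $Cn^{-1/3}$. The sum is thus bounded, and
$$\gamma(n)\le1+\mathbb EG\le Cr^2\le C'(\log L)^{1/(2H-1)}.$$

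### D.2 Lower Bound

Take an admissible sub-layer with $K=\max_n\gamma(n)\ge1$. By (3) and $w\ge b$,
$$\rho\le\frac{\mathbb EG}w\le\frac K{\rho\beta^2}\qquad(2\le n\le L). \tag{10}$$
Order the heads so that $\tau_1\le\dots\le\tau_H$, and put $\Lambda_j=(1-\rho)\sum_{h\ge j}w_h\tau_h/w$.

If $\tau_j\ge2s_2$, take the largest $n\le L$ with $2s_n\le\tau_j$. It satisfies $s_n\ge\frac14\min\{\tau_j,s_L\}$ and $\mathbb EG/w\ge cs_n\Lambda_j$. So in all cases,
$$\min\{\tau_j,s_L\}\le\max\{2s_2,\;CK/\Lambda_j\}. \tag{11}$$
Since $\Lambda_1\ge(1-\rho)\tau_1$, this gives $\min\{\tau_1,s_L\}\le C\sqrt K$.

Define $T_j=C_0\sqrt K(C_1K)^{j-1}$ for large constants $C_0,C_1$, and suppose that $s_L>2T_H$. Then $\tau_1\le T_1$. We show that $\tau_j\le T_j$ implies both $j<H$ and $\tau_{j+1}\le T_{j+1}$. By induction, this leads to a contradiction at $j=H$.

Let $n$ be the least length with $s_n\ge2T_j$. Then $n\le L$, $s_n\le4T_j$ and $n\ge e^{2T_j^2}$. For $h\le j$,
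$$d(n,\tau_h)\le C(1+T_j)e^{-2T_j^2/3}\,d(2,\tau_h).$$
By (10) at length 2, these heads contribute at most $CK(1+T_j)e^{-2T_j^2/3}$ to $\mathbb EG/w$ at length $n$. Because $K\le T_j^2/C_0^2$, this is at most $\rho/2$ once $C_0$ is large.

By (10) at length $n$, the remaining heads contribute at least $\rho/2$. Hence $j<H$ and $s_n\Lambda_{j+1}\ge\rho/2$, so $\Lambda_{j+1}\ge\rho/(8T_j)$. Now (11) gives
$$\min\{\tau_{j+1},s_L\}\le C_1KT_j=T_{j+1}<s_L,$$
which completes the induction step.

We conclude that $s_L\le2T_H=2C_0C_1^{H-1}K^{H-1/2}$. Therefore
$$K\ge\frac{s_L^{2/(2H-1)}}{4C_0^2C_1}\ge c(\log L)^{1/(2H-1)}.\qquad∎$$
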